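# The Information Cost of Protecting Every Item from Manipulation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Resnick and Sami proved that a recommender which limits the damage from $n$ random-noise sybils to $c$ must discard $\Omega(\log\frac nc)$ units of information per honest rater. They remarked that the bound also applies if the limit is placed on how far any one prediction can be moved. We show that this per-item requirement is far more expensive. With one honest rater of fixed quality, a $k$-point rating scale, small $c$ and sufficiently many items, the loss is $k^{\Omega(n/c)}$, even if no attack takes place. For items handled in a fixed order, we match this up to the constant in the exponent and an additive term logarithmic in the number of items. If the scale is unbounded, resisting one sybil forces a loss linear in the number of items. If the guarantee is needed only for binary raters with independent symmetric errors, the cost for fixed small $c$ is linear in $n$.

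**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Security, Theory

**Keywords:** Recommender systems, sybils, prediction shift, information loss

## 1. INTRODUCTION

Someone who manipulates a recommender system usually cares about a particular item. Experiments on shilling therefore measure how far fake identities, or *sybils*, can shift the prediction for that item [11]. Guarantees based on reputation instead bound net damage over all items. The Influence Limiter [15], for example, lets a rater earn influence on some items and spend it on others.

Resnick and Sami [16] proved that limiting net damage has a price. If $n$ sybils with no information of their own may cause at most $c$ damage, then $\Omega(\log\frac nc)$ information per honest rater must be discarded. In their discussion they propose a second notion of robustness, under which such sybils cannot move any single prediction far. They observe that their bound extends to it, and we know of no stronger bound for that notion.

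Is the logarithmic bound close to the truth? One might expect so, because a track record ought to separate informed raters from guessers quickly. We show that it does not. The bound in [16] leaves room for a rater's influence to grow exponentially with the length of her record. Under the per-item requirement it can grow only logarithmically. Suppose ten sybils may move a prediction by at most 0.01 in expectation, and ratings use five stars. Then a lone honest rater needs more than $10^{23}$ ratings to reach influence 0.1.

The table gives our bounds on the loss over $T$ items. There is one honest rater, whose rating should move a prediction from $\frac12$ to $\frac12\pm b$.

| Guarantee required for | Lower bound | Upper bound |
|---|---|---|
| All finite scales at once | $(b-2c)^2T$, even for $n=1$ | $b^2T$ (ignore all ratings) |
| A $k$-point scale | $k^{(1/2-o(1))bn/c}$ | $(2k+1)^{(1+o(1))bn/c}+O(\log T)$ |
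| Independent symmetric binary raters | $\Omega(n/c)$ | $O(n/c^3+\log T)$ |

Here $b$ and $k$ are fixed, $c\le b/8$, and $o(1)$ refers to $c\to0$. The last two lower bounds need $T$ to be large enough. The upper bounds assume that the attacker cannot reorder the items.

We also prove a version of the lower bound for every information structure. Finally, we show that the cost remains exponential if the per-item limit is placed on damage instead of movement.

## 2. THE MODEL

We use the model of [16], except that items are handled one at a time in a fixed order. This restriction only strengthens the lower bounds. Section 2.1 describes honest raters, Section 2.2 describes predictions, and Section 2.3 describes attacks and formalizes the per-item requirement.

### 2.1 Partial Information Model

Items $t=1,\dots,T$ have states $\omega_t$, drawn independently from a distribution $p$ on a finite set $\Omega$. The target gives item $t$ the label $y_t=l(\omega_t)\in\{0,1\}$. A rater's *type* is a map from $\Omega$ to a scale with $k\ge2$ points. An honest rater reports the value of her type at the item's state.

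**DEFINITION 1.** An *information structure* $\mathcal P$ consists of $\Omega$, $p$, $l$, a finite set of raters with their types, and, for each item, an ordered list of the raters who rate it.

The basic example, from [16], is $\mathcal P(b)$ with $0<b<\frac12$. A single rater $r$ rates every item. Her rating $x_t\in\{-1,+1\}$ is uniform, and $\Pr(y_t=1\mid x_t)=\frac12+bx_t$. We identify $\pm1$ with two points of the scale.

### 2.2 Predictions and Scores

After seeing the ratings of item $t$, a recommender $R$ predicts $q_t\in[0,1]$ and then sees $y_t$. It knows who gave each rating and in what order, but it does not know $\Omega$, $p$, $l$ or the types. It may be randomized.

Let $q_t^*$ be the probability that $y_t=1$ given the honest ratings of item $t$.

**DEFINITION 2.** The *information loss* on item $t$, with no attacker present, is
$$IL_t(\mathcal P)=E(y_t-q_t)^2-E(y_t-q_t^*)^2=E(q_t-q_t^*)^2 .$$
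The total loss is $IL(\mathcal P)=\sum_{t\le T}IL_t(\mathcal P)$.

In $\mathcal P(b)$, the rater's *influence* on item $m$ is $\mathrm{Inf}_m=E[x_m(q_m-\frac12)]$. This is half the expected gap between the predictions after a positive and a negative rating. Jensen's inequality gives
$$IL_m(\mathcal P(b))\ge(b-\mathrm{Inf}_m)^2. \tag{1}$$

### 2.3 Random Noise Attacks

**DEFINITION 3** ([16])**.** An *$n$-sybil random noise attack* assigns types to at most $n$ new identities and inserts them into the items' lists. At its turn, a sybil draws a fresh state from $p$, conditioned on the honest ratings that the item has received so far. It reports the value of its type at that state.

Thus a sybil's rating adds no information to the ratings before it. Let $q_t'$ be the prediction under attack. Whenever we compare runs with and without some raters, the runs share their states and the recommender's coins. Throughout, $0<c<\frac12$.

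**DEFINITION 4.** $R$ is *$(n,c)$-steady* if, for every structure, every $n$-sybil random noise attack and every item $t$,
$$E|q_t'-q_t|\le c .$$
It is *$(n,c)$-item-robust* if, under the same quantifiers, $E[(y_t-q_t')^2-(y_t-q_t)^2]\le c$.

Every $(n,c/2)$-steady recommender is $(n,c)$-item-robust. Unless we say otherwise, the quantifiers range over a fixed $k$-point scale.

## 3. LOWER BOUNDS ON INFORMATION LOSS

The idea is to let several raters who report pure noise precede an informative rater. We call them *decoys*. A steady recommender must nearly ignore them, because they could be sybils.

The same data have a second explanation. The decoys are honest, their ratings jointly determine the state in a way that the recommender has not yet learned, and the informative rater is a sybil who repeats what they have said. Under this explanation the recommender must nearly ignore her. It cannot tell the explanations apart until some combination of decoy ratings occurs twice.

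### 3.1 Decoy raters

A decoy's ratings are uniform and independent of everything else. Write $\mathcal P^+$ for $\mathcal P$ with $N$ decoys added, and $q_m(\mathcal P)$ for the prediction on item $m$ in $\mathcal P$.

**LEMMA 1.** *Let the decoys be inserted anywhere. If $R$ is $(n,c)$-steady, then $E|q_m(\mathcal P^+)-q_m(\mathcal P)|\le c\lceil N/n\rceil$. If $R$ is $(n,c)$-item-robust, then $IL_m(\mathcal P^+)\le IL_m(\mathcal P)+c\lceil N/n\rceil$.*

PROOF. Give the state one extra independent uniform coordinate per decoy, and let the decoy's type report that coordinate. A sybil of this type and an honest rater of this type produce identically distributed histories.

Add the decoys in groups of at most $n$. At each step, regard the earlier groups as honest and the new group as an attack. Apply Definition 4 and sum over the steps. For the second claim, note that decoys do not change $q_m^*$. □

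We now construct the second explanation. Let $Z=\{1,\dots,k\}^N$. For a map $g:Z\to\Omega$, let $\mathcal P_g$ have the same raters and lists as $\mathcal P^+$, and let its state $z$ be uniform on $Z$. Decoy $j$ reports coordinate $j$ of $z$. The label and all other ratings are those that $\mathcal P$ assigns to $g(z)$.

**LEMMA 2.** *Draw the values of $g$ independently from $p$. Let $z_1,\dots,z_m$ be independent and uniform on $Z$, and let $\omega_1,\dots,\omega_m$ be independent draws from $p$, independent of the $z_t$. The sequences $(z_t,g(z_t))_{t\le m}$ and $(z_t,\omega_t)_{t\le m}$ can be coupled to agree except with probability $\binom m2k^{-N}$.*

PROOF. Given distinct values $z_1,\dots,z_m$, the $g(z_t)$ are independent draws from $p$. Each pair of the $z_t$ coincides with probability $k^{-N}$. □

**LEMMA 3.** *Let $R$ be $(n,c)$-steady, let item $m$ of $\mathcal P$ have $h$ raters, and let $\varphi:\Omega\to[-1,1]$ have mean zero. For every $N\ge1$,*
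$$E[\varphi(\omega_m)\,q_m(\mathcal P)]\le c\lceil h/n\rceil+c\lceil N/n\rceil+\frac{m^2}{2k^N}.$$

PROOF. Put the $N$ decoys first on every item. Let $G$ be the $h$ original raters of item $m$. We write $-G$ for the removal of these raters from all items.

Fix $g$. In $\mathcal P_g$ the decoys' ratings reveal the state, so a sybil who follows them reports exactly what an honest rater of its type would report. Restoring the members of $G$ to $\mathcal P_g-G$, at most $n$ at a time, is therefore a sequence of random noise attacks. Hence
$$E|q_m(\mathcal P_g)-q_m(\mathcal P_g-G)|\le c\lceil h/n\rceil .$$
The quantity inside the expectation lies in $[0,1]$. Averaging over $g$ and applying Lemma 2 gives
$$E|q_m(\mathcal P^+)-q_m(\mathcal P^+-G)|\le c\lceil h/n\rceil+\frac{m^2}{2k^N}.$$
By Lemma 1, $E|q_m(\mathcal P)-q_m(\mathcal P^+-G)|$ is at most the bound in the statement.

In $\mathcal P^+-G$, only decoys rate item $m$. The prediction there is independent of $\omega_m$, so $E[\varphi(\omega_m)q_m(\mathcal P^+-G)]=0$. Since $|\varphi|\le1$, the lemma follows. □

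### 3.2 Loss bounds for 1-sybil and n-sybil attacks

The model in [16] does not limit the number of signals that a type can report. We treat that case first.

**THEOREM 4.** *Suppose $R$ is $(1,c)$-steady on all finite scales at once, and $c<b/2$. Then in $\mathcal P(b)$ we have $\mathrm{Inf}_m\le2c$ for all $m$, and $IL(\mathcal P(b))\ge(b-2c)^2T$.*

PROOF. In Lemma 3, let $\varphi$ be the rating of $r$, take $h=N=n=1$, and let $k\to\infty$. Then apply (1). □

**THEOREM 5.** *Suppose $R$ is $(n,c)$-steady on a $k$-point scale. Then in $\mathcal P(b)$,*
$$\mathrm{Inf}_m\le3c+\frac cn\log_k\frac{m^2}{2c}.$$
*If $c\le b/4$, it follows that*
$$IL(\mathcal P(b))\ge c^2\min\Big\{T,\ \big\lfloor\sqrt{2c}\;k^{(b-4c)n/(2c)}\big\rfloor\Big\}.$$

PROOF. Let $j=\lceil\frac1n\log_k\frac{m^2}{2c}\rceil\ge1$ and $N=jn$, so that $m^2/(2k^N)\le c$. Lemma 3 gives $\mathrm{Inf}_m\le(j+2)c$, which proves the first claim.

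For $m\le\sqrt{2c}\,k^{(b-4c)n/(2c)}$, the first claim gives $\mathrm{Inf}_m\le b-c$. By (1), each such item contributes at least $c^2$. □

The same limit holds however many raters the system has and however their tastes are related.

**THEOREM 6.** *Suppose $R$ is $(n,c)$-steady on a $k$-point scale. In any structure, if item $m$ has $h$ raters, then*
$$\mathrm{Var}(y_m)-E(y_m-q_m)^2\le6c+\frac{2c}n\Big(h+\log_k\frac{m^2}{2c}\Big).$$

PROOF. Let $v=Ey_m$. The left side equals $2E[(y_m-v)q_m]-E(q_m-v)^2$. Drop the last term and apply Lemma 3, with $\varphi=l-v$ and $N$ as in Theorem 5. □

The left side is the recommender's gain over predicting the prior. For small $c$, an item with far fewer than $n/c$ raters therefore gains little from them until the history is exponentially long.

### 3.3 Limiting damage instead of movement

An item-robust recommender may let sybils move a prediction, provided that they do little harm. To bound its loss, we let the decoys skip one item, on which the sybil must then guess. Let $\mathcal P_\emptyset$ be the structure with no raters and fair-coin labels.

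**THEOREM 7.** *Suppose $R$ is $(n,c)$-item-robust on a $k$-point scale, and $c\le b^2/16$. For every $m\le\sqrt{c/2}\;k^{(b^2-16c)n/(16c)}$,*
$$IL_m(\mathcal P(b))+IL_m(\mathcal P_\emptyset)\ge b^2/4 .$$

The second term vanishes under the convention in [16] that an unrated item receives the prediction $\frac12$.

PROOF. Let $j=\lfloor b^2/(8c)\rfloor-1\ge1$ and $N=jn$. Then $(2j+2)c\le b^2/4$. Since $j\ge b^2/(8c)-2$, the hypothesis on $m$ gives $m(m+1)k^{-N}\le c$.

Let $N$ decoys rate first on items $1,\dots,m-1$ and skip item $m$. Put $u=q_m(\mathcal P(b)^+)-\frac12$. By Lemma 1,
$$E(u-bx_m)^2\le IL_m(\mathcal P(b))+jc. \tag{2}$$

For each $g$, attack $\mathcal P(b)_g-\{r\}$ by inserting $r$ as a sybil with her usual type and positions. On earlier items she reports the true signal. On item $m$ she reports the signal of $g(z')$, for a fresh uniform $z'\in Z$. The expected damage on item $m$ is at most $c$.

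Average over $g$ and apply Lemma 2 to the $m+1$ points $z_1,\dots,z_m,z'$. Damage lies in $[-1,1]$, so passing to independent states changes its expectation by at most $m(m+1)k^{-N}\le c$.

With independent states, what $R$ sees under attack before predicting item $m$ is distributed as in $\mathcal P(b)^+$, while $y_m$ is an independent fair coin. The expected squared error is thus $\frac14+Eu^2$. The unattacked run is distributed as in $\mathcal P_\emptyset^+$. Using Lemma 1 again,
$$Eu^2\le IL_m(\mathcal P_\emptyset^+)+2c\le IL_m(\mathcal P_\emptyset)+(j+2)c. \tag{3}$$
Add (2) and (3), and use $u^2+(u-bx_m)^2\ge b^2/2$. □

### 3.4 Independent raters

The structures $\mathcal P_g$ are complicated, and a designer might exclude them. We therefore consider a much smaller class, the symmetric binary case of the Dawid–Skene model [5].

In a *one-coin* structure, the label is a fair coin. Put $s=2y-1$. Each rater reports $s\xi$, where her sign $\xi$ has mean $\rho\in[-1,1]$ and is independent of the label and of the other raters' signs. A decoy has $\rho=0$, and the rater of $\mathcal P(b)$ has $\rho=2b$. A recommender is *steady for one-coin raters* if it satisfies Definition 4 whenever all types, honest and sybil, have this form.

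**THEOREM 8.** *If $R$ is $(n,c)$-steady for one-coin raters, then in $\mathcal P(b)$ we have $\mathrm{Inf}_m\le2c+cm/n$. If $c\le b/8$, then $IL(\mathcal P(b))\ge\frac{b^2}4\min\{T,\lfloor bn/(4c)\rfloor\}$.*

PROOF. Use $m$ decoys, where decoy $t$ rates only item $t$ and precedes $r$. The proof of Lemma 1 stays within the one-coin class, so adding them moves $q_m$ by at most $c\lceil m/n\rceil$ in expectation.

For $\sigma\in\{-1,+1\}^m$, consider instead the structure in which decoy $t$ is honest with $\rho=\sigma_t$. Its rating reveals $y_t$. A sybil $r$ with $\rho=2b$ who follows it therefore has the same joint law with the label as the honest $r$.

If $\sigma$ is uniform, the ratings $\sigma_ts_t$ are uniform and independent of everything else. The mixture of these attacked structures thus has exactly the law of $\mathcal P(b)^+$ on items $1,\dots,m$. So removing $r$ from $\mathcal P(b)^+$ moves $q_m$ by at most $c$ in expectation, and leaves a prediction independent of $x_m$. This gives $\mathrm{Inf}_m\le c+c\lceil m/n\rceil$.

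If $c\le b/8$ and $m\le bn/(4c)$, then $\mathrm{Inf}_m\le b/2$. Apply (1). □

## 4. UPPER BOUNDS ON INFORMATION LOSS

Both of our recommenders judge a rater by what she adds to the ratings before hers. The true value of this contribution is zero for a sybil, and an attack does not change it for an honest rater. Both recommenders also stay near $\frac12$ until the history is long enough to estimate these contributions.

They predict $\frac12$ on the first item. We describe the prediction on item $m+1$, writing $N$ for the number of identities seen on items $1,\dots,m+1$. To *clip at $\theta$* is to project onto $[\frac12-\theta,\frac12+\theta]$.

### 4.1 Arbitrary raters on a k-point scale

Fix an identity $r$ and a set $S$ of other identities. Each past item rated by $r$ has a cell and an outcome:

- The *cell* records the set of identities who rated before $r$, their ratings, and the set of members of $S$ who rated after $r$.
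- The *outcome* is a pair $(x,w)$. Here $x$ is the rating of $r$, and $w$ consists of the label and the ratings of those later members of $S$.

For a law $Q$ on outcomes, with marginals $Q_x$ and $Q_w$, let $d(Q)=\|Q-Q_x\otimes Q_w\|_1$. Then $0\le d\le2$ and $|d(Q)-d(Q')|\le3\|Q-Q'\|_1$. If cell $u$ contains $m_u$ items with empirical law $\hat Q_u$, put
$$\hat D(r,S)=\frac1m\sum_um_u\,d(\hat Q_u).$$
Let $K=2k+1$.

**LEMMA 9.** *Fix a structure and a possibly empty attack, and let $S$ contain only honest raters. There are nonrandom numbers $D(r,S)$ such that:*

1. *$D(r,S)=0$ if $r$ is a sybil;*
2. *$D(r,S)$ does not depend on the attack if $r$ is honest;*
3. *$E|\hat D(r,S)-D(r,S)|\le4\sqrt{K^N/m}$.*

PROOF. Sybil ratings are generated from earlier honest ratings and fresh coins. Given that an item has cell $u$, its state therefore has the law $p$ conditioned on the honest ratings in $u$. So the conditional law $Q_u$ of the outcome is the same for all such items. Define
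$$D(r,S)=\frac1m\sum_uE[m_u]\,d(Q_u).$$

If $r$ is a sybil, then $x$ is computed from an independent draw of the state, so $d(Q_u)=0$. If $r$ is honest, the outcome is a function of the state. Then $Q_u$ depends only on the honest part of $u$, which is the item's cell in the unattacked run. This proves claims 1 and 2.

For claim 3, let cell $u$ have $B_u$ possible outcomes. In a cell-outcome pair, each identity other than $r$ is recorded as earlier with a rating, recorded as later with a rating, or not recorded. Hence $\sum_uB_u\le2kK^{N-1}\le K^N$.

Condition on all the cells. The outcomes in a nonempty cell $u$ are independent draws from $Q_u$, so $E\|\hat Q_u-Q_u\|_1\le\sqrt{B_u/m_u}$. By Cauchy–Schwarz, the expected distance between $\hat D$ and $\frac1m\sum_um_ud(Q_u)$ is at most
$$\frac3m\sum_u\sqrt{B_um_u}\le3\sqrt{K^N/m}.$$
Unconditionally, $\frac1m\sum_um_ud(Q_u)$ is an average of $m$ independent variables in $[0,2]$. It has mean $D$ and standard deviation at most $1/\sqrt m$. □

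**The recommender.** Fix $\eta\in(0,\frac14]$. Let $L$ be the largest nonnegative integer with
$$8L^2K^{L/2}m^{\eta-1/2}\le\eta c,$$
and let $\theta=(1-\eta)\frac cn\max\{L-N,0\}$.

1. Start with $S=\emptyset$. In round $i$, draw $\tau_i$ uniformly from $[m^{-\eta},2m^{-\eta}]$, and simultaneously add every $r\notin S$ with $\hat D(r,S)>\tau_i$. Stop when a round adds nobody or when $S$ contains everybody.
2. Find the past items on which the same members of $S$ rated, with the same ratings, as on the current item. Let $\hat q$ be their mean label, or $\frac12$ if there are none.
3. Predict $\hat q$ clipped at $\theta$.

**THEOREM 10.** *This recommender is $(n,c)$-steady on a $k$-point scale. Moreover:*

*(a) For every $\varepsilon>0$ there is a choice of $\eta$ such that*
$$IL(\mathcal P(b))\le C\,(2k+1)^{(1+\varepsilon)bn/c}+74(1+\ln T),$$
*where $C$ depends only on $b$, $k$ and $\varepsilon$.*

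*(b) For every fixed structure with finitely many raters and an infinite sequence of items, the loss on the first $T$ items is $o(T)$.*

PROOF. *Steadiness.* Define a *reference run* of step 1 that uses the same thresholds but replaces $\hat D$ by $D$. By Lemma 9 and induction on the rounds, it admits no sybil, and it ends with the same set $S^*$ with or without the attack.

The reference set $S$ at the start of round $i$ depends only on earlier thresholds. The real run can first depart from the reference run in round $i$ only if $\tau_i$ lies between $D(r,S)$ and $\hat D(r,S)$ for some $r$. There are at most $N$ rounds and $N$ identities, and $\tau_i$ has density $m^\eta$. So the probability of a departure is at most
$$4N^2K^{N/2}m^{\eta-1/2}, \tag{4}$$
which is at most $\eta c/2$ when $N\le L$.

Use primes for the attacked run. Since $N\le N'\le N+n$, we have $|\theta-\theta'|\le(1-\eta)c$. If $N'\ge L$, then $\theta'=0$, and the predictions differ by at most $(1-\eta)c$. Otherwise, except with probability $\eta c$, both runs select $S^*$. They then compute the same $\hat q$, and their predictions differ by at most $|\theta-\theta'|$. In either case the expected movement is at most $c$.

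*Part (a).* Here $N=1$ and $D(r,\emptyset)=2b$. Let $L_0=\lceil1+bn/((1-\eta)c)\rceil$ and
$$m_0=\Big\lceil\max\Big\{\big(8L_0^2K^{L_0/2}/(\eta c)\big)^{2/(1-2\eta)},\ (2/b)^{1/\eta}\Big\}\Big\rceil .$$
For $m\ge m_0$ we have $\theta\ge b$, so clipping does not increase the distance to $q^*_{m+1}$. We also have $\tau_1\le b$.

There is only one cell, and $r$ is rejected only if $\|\hat Q-Q\|_1\ge b/3$. Since $E\|\hat Q-Q\|_1^2\le4/m$, this has probability at most $36/(b^2m)$. On rejection, $\hat q$ is the mean $\bar y$ of all past labels, and
$$(\hat q-q^*_{m+1})^2\le2b^2+2(\bar y-\tfrac12)^2 .$$
Rejection therefore contributes at most $72/m+1/(2m)$ to the loss.

On admission, $\hat q$ is a mean of $B\sim\mathrm{Bin}(m,\frac12)$ labels. The unconditional mean squared error of this estimator is at most $E\frac1{2(B+1)}\le\frac1m$. Hence $IL_{m+1}\le74/m$ for $m\ge m_0$, and $IL\le m_0+74(1+\ln T)$.

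Choose $\eta$ so that $1/((1-\eta)(1-2\eta))<1+\varepsilon$. The remaining factors in $m_0$ are polynomial in $n/c$, which gives (a).

*Part (b).* Only finitely many lists of raters are possible. Call item $m+1$ *common* if its list has occurred at least $m^{1-\eta/2}$ times before. All but $O(T^{1-\eta/2})$ of the first $T$ items are common. It suffices to show that the loss tends to zero along common items.

Let $r\notin S^*$ be on the list of a common item, and let $e$ be the expectation of $d(Q_u)$ for $(r,S^*)$ on an item with that list. Then
$$m^{-\eta/2}e\le D(r,S^*)\le2m^{-\eta}.$$
As $e$ takes only finitely many values, $e=0$ once $m$ is large. Thus, given the earlier ratings, the rating of $r$ is independent of the label and the later ratings of $S^*$ taken together.

Delete these raters from the conditioning, from last to first. No deletion changes the conditional law of the label. Hence $q^*_{m+1}$ is its conditional mean given the ratings of $S^*$ alone.

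Finally, (4) tends to zero and $\theta$ eventually exceeds $\frac12$. The set $S^*$ is independent of the data, and the number of matching items in step 2 tends to infinity in probability. So $E(q_{m+1}-q^*_{m+1})^2\to0$ along common items. □

### 4.2 Independent raters

We use one standard fact [2, Section 3]. On any $m$ points, a class of indicator functions of VC dimension $V$ has Rademacher average $O(\sqrt{V/m})$. By symmetrization, the expected maximum deviation of the sample averages from their expectations is also $O(\sqrt{V/m})$. This requires the samples to be independent, but not identically distributed.

**THEOREM 11.** *There is a recommender that is $(n,c)$-steady for one-coin raters and has $IL(\mathcal P(b))=O(n/c^3+\log T)$ for every $b$.*

PROOF. A *vote* assigns a real weight to each identity, and guesses label 1 exactly when the weighted sum of the ratings shown to it is nonnegative.

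Consider the past items rated by $r$. Let $e_r^-$ be the fewest mistakes that a vote makes on them when shown the ratings before that of $r$. Define $e_r^+$ in the same way, with her rating also shown. Put $\hat G_r=(e_r^--e_r^+)/m\ge0$. Define $G_r\ge0$ in the same way from expected mistake counts.

On the current item, compute
$$w=\max_{r\text{ rated }+1}\hat G_r-\max_{r\text{ rated }-1}\hat G_r ,$$
where an empty maximum is zero. Define $w^*$ in the same way from the $G_r$.

One vote is Bayes optimal on every prefix of every list. It gives an honest rater weight $\ln\frac{1+\rho}{1-\rho}$, or a sufficiently large weight of the same sign if $\rho=\pm1$, and it gives sybils weight zero [13]. Hence $G_r$ is the average drop in Bayes error caused by the ratings of $r$. It is zero for sybils and unaffected by the attack for honest raters. So the attack does not change $w^*$.

Let $\Delta$ be $1/m$ times the largest deviation of a mistake count from its expectation, over all $r$, all votes and both versions. Then $|\hat G_r-G_r|\le2\Delta$ and $|w-w^*|\le4\Delta$. The mistake indicators form a union of $2N$ classes, each of VC dimension at most $N$. The union has dimension $O(N)$, so $E\Delta\le C_0\sqrt{N/m}$ for an absolute constant $C_0$.

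Set $L=c^2m/(16C_0)^2$. The recommender predicts $\frac12+w$, clipped at
$$\theta=\min\Big\{\tfrac12,\ \tfrac c{2n}\max\{L-N,0\}\Big\}.$$
An attack changes $\theta$ by at most $c/2$. If $N'\ge L$, then $\theta'=0$ and the movement is at most $c/2$. Otherwise $E|w-w'|\le8C_0\sqrt{L/m}=c/2$, and the expected movement is at most $c$.

In $\mathcal P(b)$ we have $G_r=b$, and $\theta\ge b$ after $O(n/c^3)$ items. There are only three distinct voting rules, so $E\Delta^2=O(1/m)$. Each later item therefore loses $O(1/m)$. □

## 5. DISCUSSION AND FUTURE WORK

Our bounds concern per-item guarantees. They do not raise the logarithmic bound for net damage, and the attack in Theorem 7 shows why. Its sybil tells an ideal recommender nothing. It does help a real recommender, which cannot yet decode the decoys. A limit on net damage credits this help against the one harmful guess, and a per-item limit does not.

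Resnick and Sami ask whether information loss is confined to unusual instances. For steady recommenders, Theorem 6 shows that it is not. The unusual structures appear only in the proof, and the conclusion applies to every structure.

Our attacks use two abilities granted by the definition in [16]: a sybil conditions on an item's earlier ratings, and it knows the types that produced them. The lower bounds say nothing about sybils who lack these abilities. This suggests hiding an item's ratings until its prediction has been made.

Several gaps remain. The exponents in Theorems 5 and 10 differ asymptotically by a factor of $2\ln(2k+1)/\ln k$, which is just under 3 for five stars. Theorems 8 and 11 agree in their dependence on $n$ but not on $c$. We have also shown the recommender of Theorem 11 to be accurate only on $\mathcal P(b)$.

## 6. OTHER RELATED WORK

Later guarantees based on track records are, to our knowledge, also aggregate. Yan and Van Roy [18] bound average distortion, and note that their results do not protect individual products. DSybil [19] bounds the total number of bad recommendations, and Christiano [4] bounds the total regret of honest users. PORE [10] certifies how much of a recommendation list survives arbitrary fake users. Our lower bounds apply even to attackers with no information of their own.

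The closest idea to our lower bounds is due to Shah and Peters [17]. They prove that conditional independence is untestable given a continuous variable, by hiding other variables inside it. Canonne et al. [3] study the discrete testing problem. Lemma 2 is the usual birthday argument from distribution testing [8, 14], and the summation in Lemma 1 is the argument used for group privacy [6]. What we add is the link to recommenders. The per-item guarantee forces the recommender to solve such a testing problem, with order $n/c$ conditioning ratings, even when only one rater is present. Bara [1] studies a related obstacle for AI agents, whose reports alone need not reveal whether their evidence is independent.

The random thresholds of Section 4.1 come from replicable learning [9]. Growing a set through conditional dependence tests resembles Markov blanket discovery [12]. Friedman and Resnick [7] give an economic account of why cheap identities force distrust of newcomers.

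## 7. CONCLUSION

Limiting the movement of every prediction appears to be a mild variant of limiting total damage, especially when sybils have no information. In the model studied here, with a fixed scale, a small tolerance and enough items, it raises the known lower bound from logarithmic to exponential in $n/c$. For a fixed order of items, we showed that this exponential dependence is attainable. A designer who needs per-item guarantees at a lower cost must restrict how honest raters can be related, restrict what sybils can see, or gather many ratings for each item.
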